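# Inverse Problems with No Solutions Are Harder

Claude

*Autonomous unpublished manuscript*

### *Sharp Minimax Rates for Least-Squares Instrumental Variable Functionals*

**Abstract.** We determine the minimax rate for the least-squares functional of Shen et al. (2026) in terms of the critical radius $\delta$ of the function classes, the two source exponents, and the sizes of the two residuals. For source exponents equal to one, the error beyond $n^{-1/2}$ is $\delta^{3/2}$, $\delta^{4/3}$ or $\delta$, according as zero, one or both of the defining equations may lack a solution. In the last case the functional has an orthogonal score, yet no estimator improves on the rate of a plug-in. The condition $\delta=o(n^{-1/3})$, stated in that paper as sufficient for root-$n$ inference, is therefore insufficient for every estimator, even pointwise in the distribution. We locate the gap and give a learner that attains the correct rate.

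## 1 Introduction

Inference in nonparametric instrumental variable (IV) models rests on two linear equations,
$$Th=r,\qquad T^*g=a. \tag{1}$$
In the basic example, $(Th)(Z)=\mathbb E[h(X)\mid Z]$, $r(Z)=\mathbb E[Y\mid Z]$, and $a$ represents the linear functional of interest. Shen et al. (2026) propose dropping the assumption that either equation is solvable. Their estimand is
$$\Psi(P)=\mathbb E_P[h^\dagger(X)g^\dagger(Z)],$$
where $h^\dagger$ and $g^\dagger$ solve (1) in the least-squares sense.

They derive a score with second-order bias. For source exponents of at least one, they conclude that root-$n$ inference is possible when the function classes have critical radius $\delta=o(n^{-1/3})$. Bennett et al. (2023a) obtain the same requirement for solvable equations with source exponent one. This would mean that giving up solvability costs nothing in rate.

We show that it has a cost, and we compute that cost. With both source exponents equal to one, there are two cases beyond the solvable one:

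- **One equation may have no solution.** The minimax rate is $n^{-1/2}+\delta^{4/3}$. The root-$n$ threshold moves from $\delta=n^{-1/3}$ to $\delta=n^{-3/8}$.
- **Both equations may have no solution.** The minimax rate is $\delta$, and an uncorrected plug-in attains it. No bound $\delta\gg n^{-1/2}$ on the critical radius guarantees root-$n$ estimation.

Both follow from a single formula, (4) below. It covers residuals of any size and all source exponents allowed by Shen et al. The lower bound holds for sparse linear classes in an ordinary IV problem, even when $r$, $a$ and the marginal laws of $X$ and $Z$ are known.

The bias identity and the high-level limit theorem of Shen et al. (their Theorems 1 and 5) are unaffected. What fails is their nuisance rate (Theorem 2), and with it the sufficient conditions of their Section 5.1. Their score is rate optimal once it is combined with a different learner.

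## 2 Setup and the rate

**Notation.** We observe independent copies of $W=(X,Y,Z)\sim P$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $\mathbb E_n$ and $\|\cdot\|_n$ for the empirical mean and norm. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the source exponents. Suprema and approximate minimizers are assumed measurable.

**Target functional.** Let $\mathcal H\subseteq L^2(P_X)$ and $\mathcal G\subseteq L^2(P_Z)$ be closed subspaces. Define $T:\mathcal H\to\mathcal G$ by $\langle Tf,q\rangle=\mathbb E[f(X)q(Z)]$. Given known maps $m(W;f)$ and $\tilde m(W;q)$, linear in $f$ and $q$, let $a\in\mathcal H$ and $r\in\mathcal G$ be the Riesz representers of their expectations. Using Moore–Penrose inverses, put
$$h^\dagger=T^\dagger r,\qquad g^\dagger=(T^*)^\dagger a,\qquad r_\perp=r-Th^\dagger,\qquad a_\perp=a-T^*g^\dagger .$$
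Then $T^*r_\perp=0$, $Ta_\perp=0$, and $\Psi(P)=\langle Th^\dagger,g^\dagger\rangle=\langle a,h^\dagger\rangle$.

Let $S$ be the self-adjoint contraction on $\mathcal H\oplus\mathcal G$ that acts as $T$ on $\mathcal H$ and as $T^*$ on $\mathcal G$. Thus $|S|=(T^*T)^{1/2}\oplus(TT^*)^{1/2}$.

Fix source exponents $\beta_h,\beta_g\ge0$ and residual sizes $\rho_r,\rho_a\in[0,1]$ such that
$$(\rho_r=0\ \text{ or }\ \beta_g\ge1)\qquad\text{and}\qquad(\rho_a=0\ \text{ or }\ \beta_h\ge1). \tag{2}$$
This restriction corresponds to Assumption 2 of Shen et al.

**Assumption 1** (Sources and residuals). The functions $h^\dagger,g^\dagger$ exist, and $h^\dagger=|S|^{\beta_h}w_h$ and $g^\dagger=|S|^{\beta_g}w_g$ with $\|w_h\|,\|w_g\|\le1$. Moreover $\|r_\perp\|_\infty\le\rho_r$ and $\|a_\perp\|_\infty\le\rho_a$.

Let $k(\beta)=0$ for $\beta<1$, and $k(\beta)=\max\{1,\lceil\beta\rceil-1\}$ for $\beta\ge1$. Then $\beta-k(\beta)\in[0,1]$. Define
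$$u_j^h=(S^\dagger)^jh^\dagger\quad(0\le j\le k(\beta_h)),\qquad u_j^g=(S^\dagger)^jg^\dagger\quad(0\le j\le k(\beta_g)).$$
Each sequence alternates between $\mathcal H$ and $\mathcal G$ and satisfies $Su_j=u_{j-1}$. The weak Riesz representers of Shen et al. are $\alpha^g=u_1^h$ and $\alpha^h=u_1^g$. When one of these is undefined, we set it and its estimate to zero.

A class $\mathcal F$ has *critical radius at most $\delta$* if, with independent random signs $\varepsilon_i$,
$$\mathbb E\sup\Big\{\Big|\frac1n\sum_{i=1}^n\varepsilon_i\gamma f(W_i)\Big| : f\in\mathcal F,\ \gamma\in[0,1],\ \gamma\|f\|\le\delta\Big\}\le\delta^2 .$$
We are given hypothesis classes $\mathcal H_n,\mathcal G_n$ and critic classes $\mathcal H_n',\mathcal G_n'$, with $0\in\mathcal H_n\subseteq\mathcal H_n'\subseteq\mathcal H$ and $0\in\mathcal G_n\subseteq\mathcal G_n'\subseteq\mathcal G$. Let $\bar{\mathcal H}=\{f_1+f_2-f_3-f_4:f_i\in\mathcal H_n'\}$, and define $\bar{\mathcal G}$ in the same way.

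**Assumption 2** (Function classes).

(a) *Realizability.* Each of $r_\perp,a_\perp,u_j^h,u_j^g$ belongs to $\mathcal H_n$ or $\mathcal G_n$, according to its argument.

(b) *Closedness.* $T\mathcal H_n\subseteq\mathcal G_n'$ and $T^*\mathcal G_n\subseteq\mathcal H_n'$.

(c) *Boundedness.* For $f\in\mathcal H_n'$ we have $|f|\le1$ and $|m(\cdot;f)|\le1$. For $f\in\mathcal H$ we have $\|m(\cdot;f)\|\le\|f\|$. The same holds for $\mathcal G_n'$, $\mathcal G$ and $\tilde m$.

(d) *Complexity.* Let $\mathcal F$ consist of the elements of $\bar{\mathcal H}\cup\bar{\mathcal G}$, all products of two such elements, and the functions $m(\cdot;f)$ and $\tilde m(\cdot;q)$ for $f\in\bar{\mathcal H}$, $q\in\bar{\mathcal G}$. Then $\mathcal F$ has critical radius at most $\delta\in(0,1]$.

A *problem* specifies the spaces, the maps $m,\tilde m$, and the four classes. Its *model* is the set of laws satisfying Assumptions 1 and 2. Estimators may depend on the problem and on $\delta,\beta_h,\beta_g,\rho_r,\rho_a$. An *IV problem* has $\mathcal H=L^2(P_X)$, $\mathcal G=L^2(P_Z)$, $\tilde m(W;q)=Yq(Z)$, and $m(W;f)=a(X)f(X)$ with $a$ known.

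**Remark 1** (Comparison of assumptions). For exponents at most two, (a) involves only the six nuisances of Shen et al. Larger exponents require further terms of the sequences $u_j$. We impose (a) even when a residual vanishes, and we impose (d) on sums and differences of class members. These requirements narrow the upper bound and strengthen the lower bounds.

**The rate.** Define
$$\sigma_h=\delta^{\frac1{\beta_h+1}}\vee(\delta\rho_r)^{\frac1{\beta_h+2}},\qquad \sigma_g=\delta^{\frac1{\beta_g+1}}\vee(\delta\rho_a)^{\frac1{\beta_g+2}},\qquad \sigma=\sigma_h\vee\sigma_g, \tag{3}$$
and
$$\boxed{\,R=\frac{\delta^2\,(\sigma\vee\rho_r)(\sigma\vee\rho_a)}{\sigma^3}\,}. \tag{4}$$
We will show that the minimax rate, in the worst case over problems, is $n^{-1/2}+R$. Note that $\delta\le\sigma\le1$ and
$$\sigma_h^{\beta_h+2}=\delta(\sigma_h\vee\rho_r),\qquad\sigma_g^{\beta_g+2}=\delta(\sigma_g\vee\rho_a). \tag{5}$$

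**Remark 2** (Interpretation). Informally, a change of size $\delta$ in $T$ can rotate a singular vector with singular value $\sigma$ through an angle $\delta/\sigma$. This brings a part $\rho_r\delta/\sigma$ of the residual into the range, and moves $h^\dagger$ by $\rho_r\delta/\sigma^2$. Multiplying the changes in $h^\dagger$ and $g^\dagger$ by $\sigma$ gives (4) for large residuals.

The squared condition number is classical in least-squares perturbation theory (Golub and Wilkinson, 1966; Wedin, 1973). See Vainikko and Veretennikov (1986) for deterministic regularization with inexact operators. The statistical question is whether debiasing can remove this effect.

## 3 Functional bias expansion

For a tuple $\hat\eta=(\hat h,\hat g,\hat\alpha^h,\hat\alpha^g,\hat r_\perp,\hat a_\perp)$, the score of Shen et al. is
$$\chi(W;\hat\eta)=m(W;\hat h)+\tilde m(W;\hat g)-\hat h\hat g+\hat r_\perp(\hat\alpha^h-\hat g)+\hat a_\perp(\hat\alpha^g-\hat h). \tag{6}$$
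Let $B=\mathbb E\chi(W;\hat\eta)-\Psi(P)$, with $\hat\eta$ held fixed. Substituting $r=Th^\dagger+r_\perp$ and $a=T^*g^\dagger+a_\perp$ gives their Theorem 1:
$$B=-\langle T(\hat h-h^\dagger),\hat g-g^\dagger\rangle+\langle T\hat\alpha^h-\hat g,\hat r_\perp-r_\perp\rangle+\langle T^*\hat\alpha^g-\hat h,\hat a_\perp-a_\perp\rangle. \tag{7}$$
We regroup this identity to retain a cancellation between its first two terms.

**Lemma 1** (Regrouped bias). Suppose that $\hat r_\perp=0$ whenever $\rho_r=0$. Then
$$B=\langle r-T\hat h-\hat r_\perp,\hat g-g^\dagger\rangle+\langle\hat r_\perp,T(\hat\alpha^h-\alpha^h)\rangle+\langle T^*\hat\alpha^g-\hat h,\hat a_\perp-a_\perp\rangle. \tag{8}$$

*Proof.* If $\rho_r=0$, this is (7). Otherwise (2) gives $g^\dagger=T\alpha^h$, so
$$T\hat\alpha^h-\hat g=T(\hat\alpha^h-\alpha^h)-(\hat g-g^\dagger).$$
Substitute this into (7) and use $T^*r_\perp=0$. ∎

Each term of (8) contains the error in one of the equations $Th^\dagger+r_\perp=r$, $T^*r_\perp=0$ and $T^*\alpha^g=h^\dagger$. Our learner enforces all three together.

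## 4 Nuisance learners

### 4.1 The Tikhonov learner

Shen et al. estimate $h^\dagger$ by
$$\arg\min_h\max_q\ \mathbb E_n\big[2\{\tilde m(W;q)-hq\}-q^2+\lambda h^2\big].$$
For $\beta_h=1$, their Theorem 2 asserts a squared error of $O(\delta^2/\lambda+\lambda)$.

**Example 1** (Failure in dimension one). Let $X,Z$ be independent uniform signs, let $Y=Z$, and let $\tilde m(W;q)=Yq(Z)$. Take $\mathcal H=\operatorname{span}(X)$ and $\mathcal G=\operatorname{span}(Z)$. Then $T=0$, $h^\dagger=0$ and $r_\perp=Z$.

Use the hypotheses $\{bX:|b|\le1\}$ and the critics $\{cZ:|c|\le2\}$. All conditions of that theorem hold with $\delta^2\asymp n^{-1}\log\log n$. With $\hat t=\mathbb E_n[XZ]$, the maximized objective is $(1-b\hat t)^2+\lambda b^2$. Hence $\hat b$ equals $\hat t/(\hat t^2+\lambda)$, clipped to $[-1,1]$.

For $\lambda=n^{-1/2}$ the asserted bound tends to zero, but $\hat b$ converges in law to a clipped standard normal.

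The gap is that their proof evaluates critics in $\overline{\operatorname{range}(T)}$, whereas the learner also maximizes over critics with a component along $r_\perp$.

### 4.2 A constrained learner

Put $k=k(\beta_h)$. Consider tuples $(v,u_0,\dots,u_k)$ with $v\in\mathcal G_n$ and $\|v\|_\infty\le\rho_r$, where $u_j\in\mathcal H_n$ for even $j$ and $u_j\in\mathcal G_n$ for odd $j$. For a sufficiently large universal constant $K$, impose
$$|\mathbb E_n[\tilde m(W;q)-(u_0+v)q]|\le K\delta(\|q\|_n+\delta),\qquad q\in\bar{\mathcal G}, \tag{9a}$$
$$|\mathbb E_n[vf]|\le K\delta(\rho_r\|f\|_n+\delta),\qquad f\in\bar{\mathcal H}, \tag{9b}$$
$$|\mathbb E_n[(u_j-u_{j-1})f]|\le K\delta(\|f\|_n+\delta),\qquad1\le j\le k. \tag{9c}$$
In (9c), $f$ ranges over $\bar{\mathcal H}$ for odd $j$ and over $\bar{\mathcal G}$ for even $j$.

Let $(\hat r_\perp,\hat u_0,\dots,\hat u_k)$ be a feasible tuple that minimizes $\|u_k\|_n^2$ to within $\delta^2$. Return zeros if no tuple is feasible. Set $\hat h=\hat u_0$ and $\hat\alpha^g=\hat u_1$. The symmetric program gives $\hat a_\perp$, $\hat g$ and $\hat\alpha^h$.

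**Theorem 1** (Nuisance rates). Under Assumptions 1 and 2, the following bounds and their symmetric counterparts hold together with probability at least $1-e^{-n\delta^2}$. The equation errors satisfy
$$\begin{gathered}\|r-T\hat h-\hat r_\perp\|\lesssim\delta,\qquad \|S\hat u_j-\hat u_{j-1}\|\lesssim\delta\quad(1\le j\le k),\\ |\langle\hat r_\perp,Tf\rangle|\lesssim\delta(\rho_r\|f\|+\delta)\quad(f\in\bar{\mathcal H}).\end{gathered} \tag{10}$$
The estimation errors satisfy
$$\|\hat u_j-u_j^h\|\lesssim\sigma_h^{\beta_h-j}\quad(0\le j\le k),\qquad \|T(\hat h-h^\dagger)\|+\|\hat r_\perp-r_\perp\|\lesssim\sigma_h^{\beta_h+1}. \tag{11}$$

The proof is in Appendix A. For $\beta_h=\rho_r=1$, the strong and weak errors of $\hat h$ are $O(\delta^{1/3})$ and $O(\delta^{2/3})$. For $\rho_r=0$ they improve to $O(\delta^{1/2})$ and $O(\delta)$.

**Remark 3** (Origins of the learner). Treating the residual as a separate unknown is the augmented-system formulation of least squares (Björck, 1967). Minimizing a norm under a discrepancy constraint is also classical (Engl et al., 1996). Constrained and discrepancy-based learners for solvable conditional moment equations appear in Bennett et al. (2023a,b) and Tan and Syrgkanis (2026).

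## 5 Debiased inference and its limits

Fit $\hat\eta$ on $n$ observations. Let $\hat\Psi$ and $\hat V$ be the sample mean and variance of $\chi(W;\hat\eta)$ on $n$ further observations. Write $\eta$ for the true nuisance tuple, and $R_n$ for (4) with $\delta=\delta_n$.

**Theorem 2** (Upper bound and inference). Under Assumptions 1 and 2, for every $t>0$,
$$|\hat\Psi-\Psi(P)|\le C\big(R+\sqrt{t/n}\big)$$
with probability at least $1-e^{-n\delta^2}-2e^{-t}$.

Suppose that $P$, the exponents and the residual sizes are fixed, and that the assumptions hold for all large $n$. If $n\delta_n^2\to\infty$ and $\sqrt nR_n\to0$, then
$$\sqrt n(\hat\Psi-\Psi(P))\rightsquigarrow N(0,V_P),\qquad\hat V\to_pV_P:=\operatorname{Var}\chi(W;\eta).$$

The lower bounds allow $4n$ observations, so they also cover the four-sample procedure of Shen et al.

**Theorem 3** (Lower bound). There are constants $c,C_0>0$ with the following property. For all parameters satisfying (2) and all $\delta\le1$ with $n\delta^2\ge C_0$, there is an IV problem whose model $\mathcal P$ satisfies
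$$\inf_{\tilde\Psi}\ \sup_{P\in\mathcal P}\ P^{\otimes4n}\Big(|\tilde\Psi-\Psi(P)|\ge c\,(n^{-1/2}+R)\Big)\ge\frac14 .$$

A minimax bound does not by itself exclude asymptotic normality at every fixed law. The next result addresses this.

**Theorem 4** (Lower bound at a fixed law). Fix parameters satisfying (2). Let $\delta_n\to0$, $n\delta_n^2\to\infty$ and $\ell_n\to\infty$. There are an IV problem whose classes do not depend on $n$, sample sizes $n_1<n_2<\cdots$, and a family of laws $\mathcal P_0$ such that:

1. Every $P\in\mathcal P_0$ satisfies Assumptions 1 and 2 at every $(n_l,\delta_{n_l})$.
2. For every sequence of estimators $\tilde\Psi_n$, some $P\in\mathcal P_0$ satisfies
$$\limsup_{l\to\infty}P^{\otimes4n_l}\big(|\tilde\Psi_{n_l}-\Psi(P)|\ge R_{n_l}/\ell_{n_l}\big)\ge\frac14.$$

Theorem 2 is proved in Appendix B, and Theorems 3 and 4 in Appendix C.

### 5.1 Thresholds for root-$n$ estimation

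For $n\delta_n^2\to\infty$, Theorems 2 and 3 show that root-$n$ estimation can be guaranteed exactly when $R_n=O(n^{-1/2})$. With $\bar\beta=\beta_h\vee\beta_g$, formula (4) gives the following table.

| $(\rho_r,\rho_a)$ | $R$ | Threshold for $\delta$ if $\beta_h=\beta_g=\beta$ | At $\beta=1$ |
|---|---|---|---|
| $(0,0)$ | $\delta^{2-1/(\bar\beta+1)}$ | $n^{-(\beta+1)/(4\beta+2)}$ | $n^{-1/3}$ |
| $(1,0)$ | $\delta^{2-2/\max\{\beta_h+2,\ \beta_g+1\}}$ | $n^{-(\beta+2)/(4\beta+4)}$ | $n^{-3/8}$ |
| $(1,1)$ | $\delta^{2-3/(\bar\beta+2)}$ | $n^{-(\beta+2)/(4\beta+2)}$ | $n^{-1/2}$ |

For a common exponent, $\delta=o(n^{-1/3})$ therefore suffices with one unrestricted residual exactly when $\beta\ge2$. With two, it suffices exactly when $\beta\ge4$.

For $\beta_h=\beta_g=1$ and arbitrary residual sizes, (4) and (5) give
$$R=\max\big\{\delta^{3/2},\ \ \delta^{4/3}(\rho_r\vee\rho_a)^{1/3},\ \ \delta\,(\rho_r\wedge\rho_a)\big\}.$$
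The rate for solvable equations thus survives exactly when both residual sizes are $O(\sqrt\delta)$.

**Corollary 1** (The plug-in is optimal). If $\beta_h=\beta_g=\rho_r=\rho_a=1$, the second-sample mean of $\hat h(X)\hat g(Z)$ attains the minimax rate $\delta$.

*Proof.* Its bias is
$$\langle T(\hat h-h^\dagger),g^\dagger\rangle+\langle h^\dagger,T^*(\hat g-g^\dagger)\rangle+\langle T(\hat h-h^\dagger),\hat g-g^\dagger\rangle.$$
By (10) and $g^\dagger=T\alpha^h$, the first term is $-\langle\hat r_\perp,T\alpha^h\rangle+O(\delta)=O(\delta)$. The second is symmetric. By (11), the third is $O(\delta^{2/3}\delta^{1/3})$. The sampling error is $O_p(n^{-1/2})$. ∎

**Remark 4** (Comparison with Shen et al.). The laws in Theorem 4 meet the hypotheses of their learners. Our hypothesis classes contain the Tikhonov approximations of $h^\dagger,g^\dagger,\alpha^h,\alpha^g$ for every $\lambda$ (Appendix C). The classes $\bar{\mathcal G}$ and $\bar{\mathcal H}$ serve as their critic and residual classes.

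At sample sizes other than $n_l$, take the hypothesis classes to consist of zero, the true nuisances and the Tikhonov approximations in use. Add their images under $S$ to form the critics. These classes have bounded cardinality, so the hypotheses hold for all large $n$.

Now take $\beta_h=\beta_g=\rho_r=\rho_a=1$, $\ell_n=\log n$, and $\delta_n=n^{-\gamma}$ with $1/3<\gamma<1/2$. Their sufficient condition holds. Nevertheless, their estimator is not root-$n$ consistent at some fixed law, and the same is true of any replacement.

**Remark 5** (Comparison with other results). For $\bar\beta\le1$, the first row of the table is the sufficient condition of Bennett et al. (2023a). They reach that exponent for larger $\bar\beta$ under an additional norm condition. Graham and Rotnitzky (2026) study continuity and pathwise differentiability when both equations are solvable.

Structure-agnostic lower bounds go back to Balakrishnan et al. (2023). Taking the worst case over classes of given localized complexity follows Gu (2025) and Hu and Simchi-Levi (2026). They treat the partially linear model, where the corresponding error under realizability is $\delta^2$.

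Mixing over orthogonal hidden directions is a standard technique (Ingster and Suslina, 2003), also used by Hu and Simchi-Levi. Our construction rotates the null spaces of $T$ against two different weak singular values. Their contributions cancel in the moments that would reveal the rotation, but not in $\Psi$.

**Remark 6** (Convex classes). The classes in Theorem 3 are sparse, hence not convex. In the setting of Corollary 1, uniform root-$n$ estimation also fails for convex classes. Appendix C.4 gives the lower bound $c\sqrt{\log(n\delta^2)/n}$ for $\ell_1$ balls. We do not determine the sharp rate under convexity.

## 6 Conclusions

The least-squares functional remains defined when the structural equations fail, but it becomes harder to estimate. Each unrestricted residual adds a power of the inverse singular value to the second-order error. At source exponent one, two such residuals remove the entire rate gain from orthogonality. Root-$n$ inference over general nonparametric classes then needs stronger source conditions or small residuals, in the amounts given by (4).

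Our rates are worst-case over classes, so particular classes may allow more. Our learner uses the source exponents and residual bounds, and we make no claim about its computational cost.

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023a). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023b). Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness. *COLT*.

Björck, Å. (1967). Iterative refinement of linear least squares solutions I. *BIT* 7.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334.

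Engl, H. W., Hanke, M., and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

Golub, G. H., and Wilkinson, J. H. (1966). Note on the iterative refinement of least squares solution. *Numer. Math.* 9.

Graham, E., and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Gu, Y. (2025). Open problem: Structure-agnostic minimax risk for partial linear model. *COLT*.

Hu, H., and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Ingster, Yu. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Shen, Z., Kallus, N., Meunier, D., Zenati, H., Gretton, A., and Bibaut, A. (2026). Nonparametric instrumental variable analysis without structural equations: Debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660.

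Tan, J., and Syrgkanis, V. (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.

Vainikko, G. M., and Veretennikov, A. Yu. (1986). *Iteration Procedures in Ill-Posed Problems*. Nauka.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT* 13.

## Appendix A. Proofs for nuisance learners

### A.1 Mathematical background

We use the following consequence of Talagrand's inequality (Bousquet, 2002). Suppose every $f$ in a class satisfies $|f|\le16$ and $\|f\|\le\delta$. Then $\Gamma=\sup_f|(\mathbb E_n-\mathbb E)f|$ satisfies
$$\Gamma\le2\mathbb E\Gamma+C\big(\delta\sqrt{t/n}+t/n\big) \tag{12}$$
with probability at least $1-e^{-t}$. All constants in this subsection are universal.

**Lemma 2** (Localized deviations). Under Assumption 2, with probability at least $1-e^{-n\delta^2}$,
$$|(\mathbb E_n-\mathbb E)f|\le C\delta(\|f\|+\delta)\qquad\text{for all }f\in\mathcal F. \tag{13}$$
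On this event, $\|f\|_n+\delta\asymp\|f\|+\delta$ for all $f\in\bar{\mathcal H}\cup\bar{\mathcal G}$.

*Proof.* Members of $\mathcal F$ are bounded by $16$. Apply (12) with $t=n\delta^2$ to the functions $\gamma f$ with $f\in\mathcal F$, $\gamma\in[0,1]$ and $\gamma\|f\|\le\delta$. Symmetrization gives $\mathbb E\Gamma\le2\delta^2$, so $\Gamma\le C\delta^2$. Taking $\gamma=1\wedge(\delta/\|f\|)$ proves (13). For the last claim, apply (13) to $f^2$ and use $\|f^2\|\le4\|f\|$. ∎

**Lemma 3** (Unions of linear spaces). Let $\mathcal F$ be bounded by $16$, let $P(A^c)\le1/n$, and let $D\ge1$. Suppose $\{f1_A:f\in\mathcal F\}$ lies in a union of at most $e^D$ linear spaces, each of dimension at most $D$. If $n\delta^2\ge CD$, then $\mathcal F$ has critical radius at most $\delta$.

*Proof.* In each space, take the supremum of the Rademacher average over $|f|\le16$ and $\|f\|\le\delta$. By Cauchy–Schwarz in an orthonormal basis, its mean is at most $\delta\sqrt{D/n}$.

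Apply (12) to the functions $\varepsilon f(W)$ with $t=D+u$, take a union bound, and integrate over $u>0$. The expected maximum over the spaces is at most $C(\delta\sqrt{D/n}+D/n)$. The set $A^c$ contributes at most $16/n$. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 2. Write $\beta=\beta_h$, $\theta=\beta-k\in[0,1]$ and $d_j=\hat u_j-u^h_j$.

*Equation errors.* Every integrand in (9) is a sum of at most three members of $\pm\mathcal F$. In (9a) and (9c), each has norm at most that of the critic. In (9b), $\|vf\|\le\rho_r\|f\|$.

The population moments vanish at the true tuple, so Lemma 2 shows that it is feasible for large $K$. The same lemma shows that every feasible tuple satisfies the population version of (9), with a larger constant.

The population version of (9b) is the last bound in (10). In (9a), choose
$$q=r-T\hat h-\hat r_\perp=Th^\dagger+r_\perp-T\hat h-\hat r_\perp\in\bar{\mathcal G}.$$
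This gives $\|q\|^2\lesssim\delta\|q\|+\delta^2$, hence $\|q\|\lesssim\delta$. Choosing $f=S\hat u_j-\hat u_{j-1}$ in (9c) completes (10). Since $\|S\|_{\rm op}\le1$, it follows that
$$\|d_j-S^{k-j}d_k\|\lesssim\delta\qquad(0\le j\le k). \tag{14}$$

*Two quadratic inequalities.* Let $e=\hat r_\perp-r_\perp$. By (10), $\|Td_0+e\|\lesssim\delta$ and
$$|\langle Td_0,e\rangle|=|\langle Td_0,\hat r_\perp\rangle|\lesssim\delta\rho_r\|d_0\|+\delta^2.$$
Expanding $\|Td_0+e\|^2$ therefore gives
$$\|Td_0\|^2+\|e\|^2\lesssim\delta^2+\delta\rho_r\|d_0\|. \tag{15}$$
Near-minimality gives $\mathbb E_n[d_k(\hat u_k+u_k^h)]\le\delta^2$. Applying (13) to this product yields
$$\|d_k\|^2\le2|\langle u_k^h,d_k\rangle|+C\delta(\|d_k\|+\delta). \tag{16}$$
By the spectral calculus, $u_k^h=|S|^\theta\operatorname{sgn}(S)^kw_h$. Hence $|\langle u_k^h,d_k\rangle|\le\||S|^\theta d_k\|$.

*Interpolation.* Put
$$L=\max\big\{1,\ \sigma_h^{-\theta}\|d_k\|,\ \sigma_h^{-\beta-1}\|S^{k+1}d_k\|\big\}.$$
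Hölder's inequality for the spectral measure of $d_k$ gives
$$\||S|^td_k\|\le L\sigma_h^{\theta+t}\qquad(0\le t\le k+1).$$
Recall that $\delta\le\sigma_h^{\beta+1}$ and $\delta\rho_r\le\sigma_h^{\beta+2}$. From (16) we get $\|d_k\|^2\lesssim L\sigma_h^{2\theta}$. From (14) and (15),
$$\|S^{k+1}d_k\|^2\lesssim\delta^2+\delta\rho_r(L\sigma_h^\beta+\delta)\lesssim L\sigma_h^{2\beta+2}.$$
Thus $L^2\lesssim L$, so $L\lesssim1$. Now (14) and (15) give (11). The symmetric argument uses the same event. ∎

## Appendix B. Proof of Theorem 2

*Bias.* On the event of Theorem 1, the first term of (8) is $O(\delta\sigma_g^{\beta_g})$. The second is zero if $\rho_r=0$. Otherwise $\beta_g\ge1$, and it is $O(\delta\rho_r\sigma_g^{\beta_g-1}+\delta^2)$. The third is zero if $\rho_a=0$. Otherwise $\beta_h\ge1$, and it is $O(\delta\sigma_g^{\beta_g+1})$.

Combining these bounds with their symmetric counterparts gives
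$$|B|\lesssim\min\big\{\delta(\sigma_g\vee\rho_r)\sigma_g^{\beta_g-1},\ \ \delta(\sigma_h\vee\rho_a)\sigma_h^{\beta_h-1}\big\}.$$
By (5), the first entry equals $R$ when $\sigma=\sigma_g$, and the second equals $R$ when $\sigma=\sigma_h$. So $|B|\lesssim R$. Since $|\chi|\le7$, Hoeffding's inequality on the second sample proves the finite-sample bound.

*Consistency of the nuisances.* Since $R_n\ge\delta_n^2$, we have $\delta_n\to0$, and therefore $\sigma_h,\sigma_g\to0$. Thus (11) gives consistency of every coordinate except possibly $\hat u_k$ when $\theta=0$.

In that case $\|d_k\|\le2$ and $\|S^{k+1}d_k\|\to_p0$. The fixed function $u_k^h$ lies in $(\ker S)^\perp$, which is the closure of the range of $S^{k+1}$. Approximating it from that range shows that $\langle u_k^h,d_k\rangle\to_p0$. Then (16) gives $\|d_k\|\to_p0$. The other program is symmetric.

*Limit law.* Assumption 2(c) now gives $\|\chi(\cdot;\hat\eta)-\chi(\cdot;\eta)\|\to_p0$. Apply Chebyshev's inequality conditionally on the first sample. With $\mathbb E_n$ denoting the second-sample mean,
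$$\sqrt n(\hat\Psi-\Psi(P))=\sqrt n(\mathbb E_n-\mathbb E)\chi(W;\eta)+\sqrt nB+o_p(1).$$
Here $\sqrt nB\to_p0$, and the central limit theorem applies. The same conditional argument, applied to the bounded functions $\chi$ and $\chi^2$, gives $\hat V\to_pV_P$. ∎

## Appendix C. Proofs of the lower bounds

Throughout, $\kappa>0$ is a sufficiently small constant depending only on $\beta_h,\beta_g$.

### C.1 A four-dimensional perturbation

Index the standard basis of $\mathbb R^4$ as $e_0,\dots,e_3$. Put $s=\sigma/16$ and
$$\Lambda=\operatorname{diag}(0,\tfrac18,s,2s),\qquad p_r=\frac{e_2+e_3}{\sqrt2},\qquad p_a=\frac{2e_2-e_3}{\sqrt5}.$$
These vectors are chosen so that
$$p_r^\top\Lambda p_a=0,\qquad p_r^\top\Lambda^\dagger p_a=\frac{24}{\sqrt{10}\,\sigma}. \tag{17}$$
For each side $\nu\in\{r,a\}$, set
$$(i_\nu,b_\nu,t_\nu)=\begin{cases}(0,\ \kappa\rho_\nu,\ \kappa\delta/\sigma),&\rho_\nu>\sigma,\\ (1,\ \kappa,\ \kappa\delta),&\rho_\nu\le\sigma.\end{cases}$$
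In either case $b_\nu,t_\nu\le\kappa$. By (3),
$$b_\nu t_\nu=\frac{\kappa^2\delta(\sigma\vee\rho_\nu)}{\sigma},\qquad b_rt_r\le\kappa^2\sigma^{\beta_h+1},\qquad b_at_a\le\kappa^2\sigma^{\beta_g+1}. \tag{18}$$

For $\epsilon=\pm1$, let $U_\epsilon$ rotate the plane spanned by $e_{i_r},p_r$, and let $V$ rotate the plane spanned by $e_{i_a},p_a$. Each fixes the orthogonal complement of its plane, and
$$U_\epsilon e_{i_r}=\sqrt{1-t_r^2}\,e_{i_r}+\epsilon t_rp_r,\qquad Ve_{i_a}=\sqrt{1-t_a^2}\,e_{i_a}+t_ap_a.$$
Define $M_\epsilon=U_\epsilon^\top\Lambda V$.

**Lemma 4** (Structure of the perturbation). We have $M_\epsilon=M_0+\Delta_\epsilon$, where $M_0=\operatorname{diag}(0,\tau,s,2s)$ for some $\tau\in(0,1/8]$ independent of $\epsilon$. Moreover $\|\Delta_\epsilon\|_{\rm op}\le\kappa\delta$, and $(\Delta_\epsilon)_{ii'}=0$ for $i,i'\in\{0,1\}$.

*Proof.* For $i,i'\in\{0,1\}$, we have $U_\epsilon e_i\in\operatorname{span}(e_i,p_r)$ and $Ve_{i'}\in\operatorname{span}(e_{i'},p_a)$. By the first identity in (17), the entry $(U_\epsilon e_i)^\top\Lambda Ve_{i'}$ vanishes unless $i=i'=1$. In that case it equals
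$$\tau:=\tfrac18\sqrt{(1-i_rt_r^2)(1-i_at_a^2)}.$$

The matrix $U_\epsilon-I$ has norm at most $2t_r$, and its range lies in the plane of rotation. On that plane $\Lambda$ has norm at most $\sigma/8$ if $i_r=0$, and at most $1/8$ if $i_r=1$. Hence $\|\Lambda(U_\epsilon-I)\|_{\rm op}\le\kappa\delta/4$, and likewise for $V$.

It follows that $\|M_\epsilon-\Lambda\|_{\rm op}\le\kappa\delta/2$. In particular $|\tau-1/8|\le\kappa\delta/2$, and the bound on $\Delta_\epsilon$ follows. ∎

### C.2 Proof of Theorem 3

**The laws.** Let $X$ consist of signs $X_0,X_1$ and $X_{j,2},X_{j,3}$ for $1\le j\le N$, where $N$ is chosen below. Write $X^{(j)}=(X_0,X_1,X_{j,2},X_{j,3})$, and use the same notation for $Z$.

Under a reference law $Q$, the pairs of corresponding coordinates of $X$ and $Z$ are independent, with uniform marginals. Their correlations are $0,\tau,s,2s$ for coordinates of type $0,1,2,3$. Thus $(X^{(j)},Z^{(j)})$ has density
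$$\mu(x,z)=\prod_{i=0}^3\big(1+(M_0)_{ii}x_iz_i\big)\ge\frac12$$
with respect to the uniform law. Let $Y$ be a sign with $\mathbb E[Y\mid X,Z]=b_rZ_{i_r}$, and take $a(X)=b_aX_{i_a}$.

Define $P_{j,\epsilon}$ by
$$\frac{dP_{j,\epsilon}}{dQ}=1+\xi_{j,\epsilon},\qquad \xi_{j,\epsilon}=\frac{Z^{(j)\top}\Delta_\epsilon X^{(j)}}{\mu(X^{(j)},Z^{(j)})}.$$
We have $|\xi_{j,\epsilon}|\le8\kappa\delta<1$. Under $P_{j,\epsilon}$, the $j$th block has density $\mu(x,z)+z^\top\Delta_\epsilon x$ and is independent of the remaining pairs. Consequently $X$ and $Z$ are each uniform, and $r=b_rZ_{i_r}$, under every one of these laws.

**The functional.** Integrating the block density gives, for $c\in\mathbb R^4$,
$$T(c^\top X^{(j)})=(M_\epsilon c)^\top Z^{(j)},\qquad T^*(c^\top Z^{(j)})=(M_\epsilon^\top c)^\top X^{(j)}.$$
The linear forms in this block therefore span a reducing subspace for $S$. It contains $r$ and $a$, and its coordinates are orthonormal. All nuisances can thus be computed from the singular value decomposition $M_\epsilon=U_\epsilon^\top\Lambda V$.

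The coefficient vector of $h^\dagger$ is $b_rV^\top\Lambda^\dagger U_\epsilon e_{i_r}$. By (17) and (18),
$$\Psi(P_{j,\epsilon})=b_rb_a(Ve_{i_a})^\top\Lambda^\dagger U_\epsilon e_{i_r}=\Psi_0+\epsilon\,c_*R,\qquad c_*=\frac{24\kappa^4}{\sqrt{10}}, \tag{19}$$
where $\Psi_0$ does not depend on $(j,\epsilon)$.

**Assumption 1.** Take $w_h$ with coefficient vector $b_rV^\top(\Lambda^\dagger)^{\beta_h+1}U_\epsilon e_{i_r}$. By (18),
$$\|w_h\|\le b_r8^{\beta_h+1}+b_rt_rs^{-\beta_h-1}\le\kappa8^{\beta_h+1}+\kappa^216^{\beta_h+1}\le\tfrac12.$$
The residual $r_\perp$ has coefficient vector $b_r(e_0^\top U_\epsilon e_{i_r})U_\epsilon^\top e_0$. It vanishes if $i_r=1$. If $i_r=0$, then $\|r_\perp\|_\infty\le2b_r\le\rho_r$. The bounds for $w_g$ and $a_\perp$ are symmetric.

**Assumption 2.** Let the hypothesis classes consist of linear forms whose coefficient vectors have $\ell_1$ norm at most one and at most four nonzero entries. For the critic classes, allow eight nonzero entries. Boundedness is immediate.

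Each residual and each $u_j^h,u_j^g$ is a linear form in one block with Euclidean coefficient norm at most $1/2$. Its $\ell_1$ norm is therefore at most one, which proves realizability. The same holds after applying the contraction $(S^2+\lambda)^{-1}S^2$, which produces the Tikhonov approximations.

On linear forms, $T$ acts as a diagonal matrix with entries at most $1/8$, plus $\Delta_\epsilon$ on one block. It adds at most four coordinates to a support, and its $\ell_1$ operator norm is at most $1/8+2\kappa\le1$. The same is true of $T^*$. This proves closedness.

Each member of $\mathcal F$ is a 32-sparse linear form multiplied by $1$, by $Y$, or by another such form. Lemma 3 therefore applies with $D=C(1+\log N)$. So there is a universal $c_1>0$ such that (d) holds whenever $1+\log N\le c_1n\delta^2$. For $C_0$ large, this is satisfied by
$$N=\big\lfloor\exp(c_1n\delta^2/2)\big\rfloor. \tag{20}$$

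**Indistinguishability.** By Lemma 4, every monomial of $z^\top\Delta_\epsilon x$ contains a coordinate of type 2 or 3. When we condition on $(X_0,X_1,Z_0,Z_1)$, the density of those coordinates cancels the corresponding factors of $\mu$. Each monomial then integrates to zero. Hence
$$\mathbb E_Q[\xi_{j,\epsilon}\mid X_0,X_1,Z_0,Z_1]=0.$$
Different blocks are conditionally independent under $Q$, so $\mathbb E_Q[\xi_{j,\epsilon}\xi_{j',\epsilon}]=0$ for $j\ne j'$.

For the mixture $\bar P_\epsilon=N^{-1}\sum_jP_{j,\epsilon}^{\otimes4n}$, the chi-squared divergence is therefore
$$\chi^2(\bar P_\epsilon\,\|\,Q^{\otimes4n})=\frac{(1+\mathbb E_Q\xi_{1,\epsilon}^2)^{4n}-1}{N}\le\frac{\exp(256\kappa^2n\delta^2)}N\le\frac14.$$
The last inequality holds when $256\kappa^2\le c_1/4$ and $C_0$ is large. Each mixture is within total variation distance $1/4$ of $Q^{\otimes4n}$, so $\operatorname{TV}(\bar P_+,\bar P_-)\le1/2$.

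An estimator with error less than $c_*R$ identifies $\epsilon$, by (19). Thus every estimator satisfies
$$\frac1{2N}\sum_{j,\epsilon}P_{j,\epsilon}^{\otimes4n}\big(|\tilde\Psi-\Psi(P_{j,\epsilon})|\ge c_*R\big)\ge\frac14. \tag{21}$$
This proves the theorem when $R\ge n^{-1/2}$.

**The parametric term.** If $R<n^{-1/2}$, let $X,Z$ be single uniform signs with correlation $1/8$. Take $a=\kappa X$, and let $Y$ be a sign with conditional mean $\kappa(1\pm n^{-1/2})Z$. Use the classes of linear forms with coefficient in $[-1,1]$.

Both laws satisfy the assumptions, with zero residuals, and $\Psi=8\kappa^2(1\pm n^{-1/2})$. The Kullback–Leibler divergence between their $4n$-fold products is at most a universal multiple of $\kappa^2$. Pinsker's inequality and the same testing argument finish the proof. ∎

### C.3 Proof of Theorem 4

We place a sequence of the preceding problems in disjoint strata. Set $\pi_1=1/2$. Given $\pi_l$ and the earlier sample sizes, choose a larger $n_l$ such that $\delta_{n_l}\le1$ and
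$$n_l\delta_{n_l}^2\ge C_0,\qquad c_*\pi_l\ell_{n_l}\ge1,\qquad \sum_{i\le l}(1+\log N_i)\le c_1n_l\delta_{n_l}^2.$$
Here $N_i$ is given by (20) at $(n_i,\delta_{n_i})$. Such a choice exists because $\log N_l$ uses at most half of the last bound. Put $\pi_{l+1}=\pi_l/(2n_l)$. Then $\sum_l\pi_l\le1$ and $\sum_{i>l}\pi_i\le1/n_l$.

Include a stratum label in both $X$ and $Z$, equal to $l$ with probability $\pi_l$. In stratum $l$, use the law $P_{j_l,\epsilon_l}$ and the function $a$ constructed in C.2 at $(n_l,\delta_{n_l})$. Assign the remaining mass to a stratum in which $Y$ is a fair sign and $a$ and all class members vanish. This defines $P_\omega$ for $\omega=((j_l,\epsilon_l))_{l\ge1}$. Each of the four classes consists of the functions whose restriction to every stratum lies in the corresponding class of that stratum.

The operator $S$ acts separately on each stratum. Hence the residual bounds, realizability (including Tikhonov approximations), closedness and boundedness carry over. Also
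$$\|w_h\|^2=\sum_l\pi_l\|w_{h,l}\|^2\le1,\qquad \Psi(P_\omega)=\sum_l\pi_l\Psi(P_{j_l,\epsilon_l}),$$
and similarly $\|w_g\|\le1$.

At sample size $n_l$, apply Lemma 3 with $A$ the complement of the strata beyond $l$. Dimensions and logarithms of the numbers of spaces add across strata, so we may take $D=C\sum_{i\le l}(1+\log N_i)$. This proves part 1.

Now draw the coordinates of $\omega$ independently and uniformly. Condition on all but the $l$th. A sample of size $4n_l$ from $P_\omega$ can be simulated from $4n_l$ observations of $P_{j_l,\epsilon_l}$, without knowing $(j_l,\epsilon_l)$. The target is a known constant plus $\pi_l\Psi(P_{j_l,\epsilon_l})$. Define
$$p_l(\omega)=P_\omega^{\otimes4n_l}\big(|\tilde\Psi_{n_l}-\Psi(P_\omega)|\ge c_*\pi_lR_{n_l}\big).$$
The bound (21) also holds for randomized estimators, so $\mathbb E_\omega p_l\ge1/4$. The reverse Fatou lemma gives $\mathbb E_\omega\limsup_lp_l\ge1/4$. Some $\omega$ therefore has $\limsup_lp_l(\omega)\ge1/4$. Since $c_*\pi_l\ge1/\ell_{n_l}$, part 2 follows. ∎

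### C.4 Proof of Remark 6

Let $\beta_h=\beta_g=\rho_r=\rho_a=1$, and let $n\delta^2$ be large. Take $N=\lfloor c\sqrt{n\delta^2}\rfloor$, and define $\delta'\le\delta$ by $c_1n\delta'^2/2=\log N$. Use the laws of C.2 at $(n,\delta')$, but take all four classes to be the full $\ell_1$ balls of linear forms.

The proofs of realizability, closedness and boundedness are unchanged. The class $\mathcal F$ lies in one linear space of dimension at most $CN^2$. For small $c$, Lemma 3 shows that its critical radius is at most $\delta$. Finally, (21) gives the lower bound $c_*\delta'\asymp\sqrt{\log(n\delta^2)/n}$. ∎
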